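\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Nf}{N_{\rm f}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Individual level spacings in log-concave ensembles:\\
Uniform convergence from the edges to the bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akemann, Gorski and Kieburg observed that the $k$th level spacing of the chiral Gaussian unitary ensemble approaches the bulk law as $k$ grows, almost regardless of the matrix size and the other parameters. We show that convexity alone enforces a uniform convergence of this kind. Consider $n$ levels whose joint density is a power $\beta>0$ of the Vandermonde determinant times an arbitrary symmetric log-concave function. Take a fixed number of consecutive spacings starting at the $k$th level, and divide them by the mean of the first. If this level has at least $K$ levels on either side, and $K$ is large, the result is within Wasserstein distance $(\log\log K)^A/\log K$ of the spacings of the $\mathrm{Sine}_\beta$ process. Here $A$ is an absolute constant. No smoothness, no limiting level density and no average over $k$ is needed. For two or more spacings the rate is optimal in this class, up to the power of $\log\log K$. Moreover, the distance exceeds $\delta$ for at most $C\delta^{-A}$ indices $k$, however large $n$ is. The results apply to the quenched chiral ensembles of all three symmetry classes. In the unitary class the convergence is also uniform in the number and the masses of the flavours.
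\end{abstract}

\section{Introduction}\label{sec:intro}

The spacing between neighbouring eigenvalues is the statistic most often used to recognise random matrix behaviour. Its universal distribution is derived deep inside a large spectrum, but it is accurate far outside this regime. Akemann, Gorski and Kieburg~\cite{AGK} computed the distribution of the $k$th spacing at the hard edge of the chiral Gaussian unitary ensemble ($\chi$GUE). After division by its mean, it lies within about one percent of the bulk law for $k=1$, and it moves closer as $k$ increases. The matrix size $n$, the number $\nu$ of zero modes and the number $\Nf$ of flavours hardly matter. These authors expected the same for the orthogonal and symplectic classes, and suggested that it takes heavy tails or a similarly strong deformation to change the picture. This raises a general question. Is the number of levels between a spacing and the ends of the spectrum enough to guarantee the bulk law, whatever the ensemble looks like otherwise?

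The known theorems on a spacing with a prescribed index assume much more. Tao~\cite{Tao} treated the GUE for $\epsilon n\le k\le(1-\epsilon)n$. Erd\H{o}s and Yau~\cite{EY} proved universality of a single bulk spacing for $\beta\ge1$, and this extends to $C^4$ potentials~\cite{BEY}. The transport method of Bekerman, Figalli and Guionnet~\cite{BFG} covers all $\beta>0$ for smoother potentials. These results concern a fixed one-body potential with a regular equilibrium density. Local universality is also known for certain smooth pair interactions~\cite{GV} and for perturbative multi-matrix models~\cite{FG}. Recent characterisations of the $\mathrm{Sine}_\beta$ process by loop equations~\cite{BH} or as a Gibbs measure~\cite{Assiotis,CL} concern the infinite system. Closest to us in spirit is the work of Johnston~\cite{Johnston}, who noticed that convexity of a one-body potential gives moment and tail bounds for every normalised spacing. Convergence to the bulk law is taken there from~\cite{EY,BEY}, under their assumptions.

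Here we answer the question under a convexity assumption alone. Fix $\beta>0$. A \emph{log-concave $\beta$-ensemble} consists of random levels $x_1<\dots<x_n$ with joint density
\begin{equation}\label{jpdf}
p(x)=g(x)\prod_{i<j}(x_j-x_i)^\beta,\qquad g:\R^n\to[0,\infty)\ \text{symmetric and log-concave}.
\end{equation}
Every convex confining potential is allowed, with kinks, hard walls and any dependence on $n$. The function $g$ need not factorise. For $\beta=1,2,4$ the class contains the eigenvalues of every self-adjoint random matrix whose density is log-concave and invariant under conjugation, such as a uniform point of an invariant convex body.

Let $s_k=x_{k+1}-x_k$. Let $S_0,S_1,\dots$ be the consecutive spacings of the $\mathrm{Sine}_\beta$ process of unit density, seen from one of its points; see the appendix. The density $p_{\rm bulk}$ of $S_0$ is the Gaudin--Mehta distribution. We unfold by the mean spacing, as in~\cite{AGK}, and compare $q$ consecutive spacings with the bulk through the Wasserstein distance
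\begin{equation}\label{Wdef}
\W_{k,q}=\inf\ \E\sum_{j=0}^{q-1}\Bigl|\frac{s_{k+j}}{\E s_k}-S_j\Bigr|,
\end{equation}
where the infimum is over all couplings. Below, $A$ is an absolute constant. The proofs give $A=164$, which we have not tried to optimise.

\begin{theorem}\label{thm:main}
For every $\beta>0$ and $q\ge1$ there is $K_0=K_0(\beta,q)$ such that the following holds for $K\ge K_0$.

{\rm(a)} For every log-concave $\beta$-ensemble and every index $K<k\le n-K$,
\begin{equation}\label{upper}
\W_{k,q}\le\frac{(\log\log K)^A}{\log K}.
\end{equation}

{\rm(b)} If $q\ge2$, there are a log-concave $\beta$-ensemble and an index $K<k\le n-K$ with
\begin{equation}\label{lower}
\W_{k,q}\ge\frac{1}{(\log\log K)^A\log K}.
\end{equation}
\end{theorem}

The slow convergence in~\eqref{lower} can occur at only a few places in any one spectrum.

\begin{theorem}\label{thm:count}
For every $\beta>0$ and $q\ge1$ there is $C=C(\beta,q)$ such that, for every $n$, every log-concave $\beta$-ensemble of $n$ levels and every $0<\delta<1$,
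\begin{equation}
\#\{k\le n-q:\ \W_{k,q}>\delta\}\le C\delta^{-A}.
\end{equation}
\end{theorem}

In particular, the error is polynomially small in $n$ at all but $\sqrt n$ indices. The upper bounds carry over to the density $\bar p_{k,n}$ of $s_k/\E s_k$, the quantity studied in~\cite{AGK}, because
\begin{equation}\label{L1}
\int_0^\infty|\bar p_{k,n}(s)-p_{\rm bulk}(s)|\,ds\le C(\beta)\,\W_{k,1}^{1/2}.
\end{equation}
Some hypothesis like convexity is necessary. A GUE matrix multiplied by an independent non-constant positive factor has non-universal normalised spacings. Also, for the weights $\exp(-|x|^a)$, the sine kernel at the origin is lost precisely when $a<1$~\cite{CKM}.

The proof has two parts. Convexity and symmetry make the mean force on the $i$th level increase with $i$. We deduce from this alone that the force varies by only $O(1/\log K)$ near the $k$th level, in units of the local density. This uses a loop equation for the mean positions of the levels, integrated along characteristics; for characteristics in the dynamical setting see~\cite{HL}. We then drive two ensembles with the same Brownian noise, as in~\cite{BEYY}. Tsai~\cite{Tsai} discovered that Dyson's dynamics is monotone in the spacings. We turn this into an $L^1$ inequality for the differences between the two sequences of spacings. Differences of opposite sign annihilate, as in Liggett's analysis of the exclusion process~\cite{Liggett}, and this controls their average. A logarithmic weight then passes from the average to a single index, in place of the H\"older regularity theory of~\cite{EY}.

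Section~\ref{sec:basic} collects the consequences of log-concavity. The two parts of the proof occupy Sections~\ref{sec:density} and~\ref{sec:coupling}, and the theorems are deduced in Section~\ref{sec:asymp}. We return to the chiral ensembles in Section~\ref{sec:chiral} and list open questions in Section~\ref{sec:conclusion}. The appendix describes the reference ensemble.

\section{Log-Concavity and Level Spacing Distributions}\label{sec:basic}

From now on, ``ensemble'' means log-concave $\beta$-ensemble, indexed by any interval of integers. Positive constants $c,C$ depend only on $\beta$ unless indicated, and $a\asymp b$ means $ca\le b\le Ca$. We write
\begin{equation}
x_{ij}=x_j-x_i,\qquad\gamma_i=\E x_i,\qquad\gamma_{ij}=\gamma_j-\gamma_i .
\end{equation}
We use Pr\'ekopa's theorem~\cite{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

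The function $g$ in~\eqref{jpdf} decays exponentially. Indeed, an unbounded superlevel set with non-empty interior would contain a half-infinite cylinder, on which the Vandermonde factor is not integrable. We call an ensemble \emph{smooth} if $g=e^{-\beta\Phi}$ with $\Phi$ smooth and $\nabla\Phi$ Lipschitz. Convolving $g$ with a narrow Gaussian and normalising gives a smooth ensemble. By dominated convergence, its law and the expectations of $x_i$ and $1/x_{ij}$ tend to the original ones as the width tends to zero.

A \emph{block} $B$ is a set of consecutive levels. Its marginal law is again an ensemble, with
\begin{equation}
g_B(x_B)=\int g(x)\prod_{i<j,\ \{i,j\}\not\subset B}(x_j-x_i)_+^\beta\ dx_{B^c},
\end{equation}
since the integrand is log-concave in $x$ and symmetric in $x_B$.

Define the repulsion on the $i$th level, its mean, and the increments of the mean by
\begin{equation}
F_i=\sum_{j\ne i}\frac1{x_i-x_j},\qquad f_i=\E F_i,\qquad\kappa_l=f_{l+1}-f_l .
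\end{equation}
The same quantities for a block carry the superscript $B$. For a smooth ensemble, the density $p$, extended by zero to unordered $x$, has the integrable weak gradient $\nabla p=bp$ with $b=\beta(F-\nabla\Phi)$. Thus $f_i=\E\,\partial_i\Phi$. The convex function $\Phi$ takes the same value at $x$ and at the point with $x_l,x_{l+1}$ exchanged. Differentiating along the segment between them gives
\begin{equation}\label{monotone}
U_l:=\partial_{l+1}\Phi-\partial_l\Phi\ge0,\qquad\kappa_l=\E U_l\ge0 .
\end{equation}
By approximation, $f_i$ and $f_i^B$ are non-decreasing in $i$ for every ensemble and every block.

The next lemma refines the comparison of one spacing with an exponential variable in~\cite{Johnston}. For the limiting law of one spacing, the log-concavity of $s^{-\beta}p_{\rm bulk}(s)$ is reported there as well.

\begin{lemma}\label{lem:moments}
Let $y=j-i\ge1$ and $X=x_{ij}/\gamma_{ij}$. Then, for $0<\tau\le1$,
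\begin{equation}\label{moments}
1\le\E X^{-1}\le1+\frac1{\beta y},\qquad\operatorname{Var}X\le\frac1{\beta y},\qquad\Pb(|X-1|>\tau)\le2e^{-c\tau^2y}.
\end{equation}
Also $\E X^3+\E X^{-1-\beta/2}\le C$, and $\E X^{-3}\le C$ if $\beta y\ge3$. For every set $J$ of spacings,
\begin{equation}\label{product}
\E\prod_{l\in J}(s_l/\E s_l)^{-\beta/2}\le C^{|J|}.
\end{equation}
\end{lemma}

\begin{proof}
For $i<a<j$ the function $x_{ia}x_{aj}/x_{ij}$ is concave, being half a harmonic mean. Hence $p(x)/x_{ij}^{\beta y}$ is log-concave, and the density of $X$ is $t^{\beta y}$ times a log-concave function. Let $Y$ be gamma distributed with shape $\beta y+1$ and mean one. The density of $X$ exceeds that of $Y$ exactly on an interval. Subtracting from a convex function $h$ its chord over this interval shows that $\E h(X)\le\E h(Y)$. Powers and exponentials now give all the claims about $X$.

The function $t\log(s/t)$ is jointly concave, so $Z(t)=t^{-t|J|}\,\E\prod_Js_l^{t-\beta}$ is log-concave for $t>0$. From $Z(\beta/2)Z(3\beta/2)\le Z(\beta)^2$ we get
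\[
\E\prod_Js_l^{-\beta/2}\cdot\E\prod_Js_l^{\beta/2}\le C^{|J|}.
\]
By Jensen's inequality the second factor is at least $\prod_J(\E s_l^{-1})^{-\beta/2}\ge c^{|J|}\prod_J(\E s_l)^{\beta/2}$.
\end{proof}

\section{Analysis of the Mean Level Density}\label{sec:density}

\subsection{Neighbouring parts of the spectrum}

For a set $I$ of spacings put $\lambda_I=\sum_{l\in I}\E s_l$. For a block $B$, the mean repulsion across the $t$th spacing is
\begin{equation}
\Gamma^B(t)=\sum_{a,b\in B,\ a\le t<b}\E\frac1{x_{ab}}=-\sum_{a\in B,\ a\le t}f_a^B .
\end{equation}
By~\eqref{monotone}, it is concave in $t$ between $\min B-1$ and $\max B$, where it vanishes.

\begin{lemma}\label{lem:doubling}
Let $B$ contain at most $100m$ spacings. Let $I$ consist of $m$ consecutive ones, with at least $m$ spacings of $B$ on either side. Then $\max\Gamma^B\asymp m^2/\lambda_I$. Consequently $\sum_j|f_j^B|\le Cm^2/\lambda_I$, and $|f_j^B|\le Cm/\lambda_I$ if $j$ is at least $m$ levels away from both ends of $B$.
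\end{lemma}

\begin{proof}
At the middle of $I$ we have $\Gamma^B\ge m^2/(4\lambda_I)$ by~\eqref{moments}. Conversely, some $t\in I$ has the property that $\lambda_J\ge\lambda_I|J|/(200m)$ for every interval $J\ni t$ of spacings of $B$. Otherwise $I$ is covered by intervals violating this inequality. A minimal subcover has multiplicity at most two, and summing over it gives $\lambda_I<\lambda_I$. For this $t$,
\[
\Gamma^B(t)\le\frac{Cm}{\lambda_I}\sum_{a\le t<b}\frac1{b-a}\le\frac{Cm^2}{\lambda_I}.
\]
Concavity gives $\max\Gamma^B\le C\Gamma^B(t)$, and also the bounds on the slopes $-f^B_j$.
\end{proof}

In the rest of this section we work in the following setting: $K$ is large, the index set contains $[-K,K]$, there are at most $4K$ spacings, and $\gamma_0=0$. Put
\begin{equation}
K'=\lfloor K/10\rfloor,\qquad\lambda_i(m)=\gamma_{i+m}-\gamma_i,\qquad\Omega=\min_{|i|\le K'}\lambda_i(K').
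\end{equation}
Let $|i|\le K/2$ and $m\le K'$. By Lemma~\ref{lem:doubling} with $B=[i-4m,i+4m]$, any $m$ consecutive spacings between the levels $i-3m$ and $i+3m$ have total mean length $\asymp\lambda_i(m)$. Thus $(1+c)\lambda_i(m)\le\lambda_i(2m)\le C\lambda_i(m)$. Iterating, we find $\alpha=\alpha(\beta)>0$ such that
\begin{equation}\label{qs}
\gamma_i-\gamma_{i-m}\asymp\lambda_i(m),\qquad
c\Bigl(\frac{m'}m\Bigr)^{\alpha}\le\frac{\lambda_i(m')}{\lambda_i(m)}\le C\Bigl(\frac{m'}m\Bigr)^{1/\alpha}\qquad(m\le m'\le K').
\end{equation}
Taking for $B$ the whole spectrum gives
\begin{equation}\label{global}
\lambda_i(K')\asymp\Omega\quad\text{and}\quad|f_i|\le\frac{CK}\Omega\quad(|i|\le K/2),\qquad\sum_j|f_j|\le\frac{CK^2}\Omega .
\end{equation}

For $z=t+\ii\eta$ with $\eta>0$ define
\begin{equation}
G(z)=\sum_j\frac1{z-\gamma_j},\qquad R(z)=-\im G(z)=\sum_j\frac\eta{|z-\gamma_j|^2}.
\end{equation}
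Thus $R/\pi$ is the density of the mean positions, smoothed on the scale $\eta$. Note that $\eta R$ increases with $\eta$. Let $f(t)$ be the piecewise linear function with $f(\gamma_j)=f_j$.

\begin{lemma}\label{lem:apriori}
Let $|i|\le K'$, $1\le m\le K'$, $t\in[\gamma_i,\gamma_{i+1}]$ and $\lambda_i(m)\le\eta\le\lambda_i(2m)$. Then
\begin{equation}\label{apriori}
R(z)\asymp m/\eta,\qquad|G(z)-f(t)|\le C_0R(z).
\end{equation}
There is a constant $m_0$ such that every $z$ with $|t|\le\Omega$, $\eta\le\Omega$ and $\eta R(z)\ge m_0$ is of this form.
\end{lemma}

\begin{proof}
Let $B=[i-4m,i+4m]$, $\lambda=\lambda_i(m)$ and $T=\sum_{j\notin B}\gamma_{ij}^{-2}$. We have
\begin{equation}\label{outside}
f_{i+m}-f_i+\sum_{j\notin B}\E\frac{x_{i,i+m}}{x_{ij}\,x_{i+m,j}}=f^B_{i+m}-f^B_i\le\frac{Cm}\lambda .
\end{equation}
Both $f_{i+m}-f_i$ and the summands are non-negative. For positive variables, Jensen's inequality applied to the logarithm gives $\E[X/(YZ)]\ge(\E X^{-1}\,\E Y\,\E Z)^{-1}$. So the $j$th summand is at least $c\lambda\gamma_{ij}^{-2}$. Hence $T\le Cm/\lambda^2$ and $|f(t)-f_i|\le Cm/\lambda$.

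The levels of $B$ contribute $\asymp m/\lambda$ to $R$, and $O(m/\lambda)$ to $G$ and to $f_i$. For $j\notin B$ we have $|z-\gamma_j|\asymp|\gamma_{ij}|$. By~\eqref{moments} and the Cauchy--Schwarz inequality,
\[
\sum_{j\notin B}\Bigl|\frac1{z-\gamma_j}-\E\frac1{x_i-x_j}\Bigr|\le C\lambda T+\sum_{j\notin B}\frac1{\beta|j-i||\gamma_{ij}|}\le C\lambda T+C\sqrt{T/m}\le\frac{Cm}\lambda .
\]
This proves~\eqref{apriori}. For the last claim, note that $\eta R\le C$ at $\eta=\lambda_i(1)$. Thus $\eta R\ge m_0$ forces $\eta>\lambda_i(1)$, while $\eta\le\Omega\le\lambda_i(K')$.
\end{proof}

\subsection{A monotonicity formula}

Symmetrisation gives
\[
\sum_j\frac{f_j}{z-\gamma_j}=\sum_{i<j}\frac{\gamma_{ij}\,\E x_{ij}^{-1}}{(z-\gamma_i)(z-\gamma_j)}.
\]
By~\eqref{moments}, we obtain for every real $a$ the loop equation
\begin{equation}\label{loop}
(G-a)^2=a^2+2\sum_j\frac{f_j-a}{z-\gamma_j}+\mathcal E,\qquad
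\mathcal E(z)=\sum_{i,j}\frac{\theta_{ij}}{(z-\gamma_i)(z-\gamma_j)},
\end{equation}
with real coefficients $|\theta_{ij}|\le C/(1+|i-j|)$. Setting $w_j=|z-\gamma_j|^{-1}$, the Cauchy--Schwarz inequality in $j$ yields
\begin{equation}\label{looperror}
|\mathcal E'|+\frac{|\im\mathcal E|}\eta\le C\sum_{i,j}\frac{w_i^2w_j}{1+|i-j|}\le C\Bigl(\sum_jw_j^2\Bigr)^{3/2}=C\Bigl(\frac R\eta\Bigr)^{3/2}.
\end{equation}
We measure the variation of the force across $2m$ spacings by the scale invariant quantity
\begin{equation}\label{omega}
\omega(m)=(f_m-f_{-m})\,\frac{\gamma_m}m .
\end{equation}

\begin{proposition}\label{prop:log}
There is a constant $m_1$ such that
\begin{equation}\label{Rmono}
R(\ii\eta)\le CR(\ii\eta_0)\qquad\text{whenever }\eta\ge\eta_0\text{ and }\eta_0R(\ii\eta_0)\ge m_1 .
\end{equation}
Moreover, for $2m_1\le m\le K'$,
\begin{equation}\label{omegabound}
\frac{\gamma_m}m\le\frac{C\Omega}K,\qquad\omega(m)\le\frac C{\log(K/m)}.
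\end{equation}
\end{proposition}

\begin{proof}
Differentiate~\eqref{loop} in $z$, then put $a=f(t)$ and take imaginary parts. With $h=\re G-f(t)$ and $G'=-\partial_\eta R-\ii\partial_tR$, this gives
\[
R\,\partial_\eta R-h\,\partial_tR=-P+O\bigl((R/\eta)^{3/2}\bigr),\qquad
P=2\eta\sum_j\frac{(f_j-f(t))(\gamma_j-t)}{|z-\gamma_j|^4}.
\]
Every term of $P$ is non-negative. Let $t(\eta)$ solve $dt/d\eta=-h/R$ with $t(\eta_0)=0$; the right-hand side is continuous, so a solution exists. Along this curve,
\begin{equation}\label{char}
\frac{dR}{d\eta}=-\frac PR+O\bigl(R^{1/2}\eta^{-3/2}\bigr).
\end{equation}
Let $c_1$ be a small constant. As long as $|t|\le2C_0\eta$ and $\eta\le c_1\Omega$, a termwise comparison gives $R(z)\asymp R(\ii\eta)$. Then $\eta R(z)\ge cm_1\ge m_0$ if $m_1$ is large, and $|h/R|\le C_0$ by Lemma~\ref{lem:apriori}. Therefore the curve stays in $|t|\le C_0\eta$ up to $\eta=c_1\Omega$.

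Write $R_0=R(\ii\eta_0)$. From $d\sqrt R/d\eta\le C\eta^{-3/2}$ we get $\sqrt R\le\sqrt{R_0}+C\eta_0^{-1/2}\le C\sqrt{R_0}$. This proves~\eqref{Rmono} for $\eta\le c_1\Omega$. It extends to all $\eta$ because $R(\ii\eta)\asymp K/\eta$ for $\eta\ge c_1\Omega$. Integrating~\eqref{char} now gives
\begin{equation}\label{Pint}
\int_{\eta_0}^{c_1\Omega}\frac PR\,d\eta\le CR_0 .
\end{equation}

Take $\eta_0=\gamma_m$, so that $m/2\le\eta_0R_0\le Cm$. The first bound in~\eqref{omegabound} is~\eqref{Rmono} at $\eta=\gamma_{K'}$. For bounded $K/m$ the second follows from~\eqref{global}, so let $K/m$ be large. At each point of the curve, $[\gamma_{-m},\gamma_m]\subset[t-C_1\eta,t+C_1\eta]$ for a constant $C_1$. If $c_1$ is small enough, then by~\eqref{qs} and~\eqref{apriori} there are at least $c\eta R$ points $\gamma_j$ on each side of $t$ at a distance between $C_1\eta$ and $C\eta$. Keeping only these terms gives
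\[
P/R\ge c\,(f_m-f_{-m})/\eta .
\]
Since $\Omega/\eta_0\ge c(K/m)^\alpha$, the claim follows from~\eqref{Pint}.
\end{proof}

\subsection{Unfolding a window of the spectrum}

Let $L$ be a large integer, and set
\begin{equation}\label{scales}
\Lambda=\log L,\qquad\ell=\lceil\Lambda\rceil^{20},\qquad r=\ell^7,\qquad M=L^{10},\qquad N=L^{20}.
\end{equation}
We call an ensemble indexed by $[-N,N]$ \emph{$L$-regular} if
\begin{align}
&c\le\E s_l\le C&&\text{for all }l,\label{R1}\\
&|\gamma_{ij}-y|\le C(\Lambda y/L+y^{3/4})&&\text{for }y=j-i\ge1,\label{R2}\\
&\textstyle\sum_{l\in J}\kappa_l\le C(1/L+|J|/N)&&\text{for }J\subset[-3N/4,3N/4].\label{R3}
\end{align}

\begin{proposition}\label{prop:regular}
Suppose that $N^4\le K'$ and $\omega(N^4)\le1/L$. Then the block $[-N,N]$ is $L$-regular in a suitable unit of length.
\end{proposition}

\begin{proof}
The scale invariant quantity $\eta R(\ii\eta)$ increases from $1$ to the number of levels. We may thus choose the unit so that $R(\ii N^2)=\pi$. By~\eqref{Rmono}, $R(\ii\eta)\le C$ for $\eta\ge N^2$. For such $\eta$, the interval $[-\eta,\eta]$ contains at most $C\eta$ points $\gamma_j$, and $\sum_{|\gamma_j|>\eta}\gamma_j^{-2}\le C/\eta$. In particular $|\gamma_{\pm N^4}|\ge cN^4$ and $\Omega\ge cK$. The hypothesis and~\eqref{global} now give
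\begin{equation}\label{nearfar}
|f_j-f_0|\le\frac CL\quad\text{if }|\gamma_j|\le N^3,\qquad
\sum_{|\gamma_j|>N^3}\frac{|f_j-f_0|}{\gamma_j^2}\le\frac C{N^3}+\frac{CK^2}{\Omega^3}\le\frac C{N^3},
\end{equation}
where we have split the sum at $|j|=K/2$.

By~\eqref{looperror}, the imaginary part of~\eqref{loop} with $a=f_0$ reads
\[
(\re G-f_0)R=\sum_j\frac{(f_j-f_0)\eta}{|z-\gamma_j|^2}+O\bigl(R^{3/2}\eta^{-1/2}\bigr).
\]
For $|t|,\eta\le2N^2$, termwise comparison with $R(\ii N^2)$ gives $R\ge c\eta/N^2$. Thus~\eqref{nearfar} implies $|\re G-f_0|\le C/L+C\sqrt{R/\eta}$ in this region. The gradient estimate for harmonic functions, on a disc of radius $\eta/2$, gives
\[
\eta|G'|\le C/L+C\sqrt{R/\eta}\qquad(|t|,\eta\le N^2).
\]
Integrate this from $\ii N^2$, first horizontally and then downwards as long as $R\le2\pi$. We find a constant $\eta_1$ such that
\begin{equation}\label{flat}
|R(t+\ii\eta)-\pi|\le C\Lambda/L+C\eta^{-1/2}\qquad(|t|\le N^2,\ \eta_1\le\eta\le N^2).
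\end{equation}
In particular, each unit interval in $[-N^2,N^2]$ contains at most $C$ points $\gamma_j$.

Let $I\subset[-N^2/4,N^2/4]$ be an interval of large length $y$, and put $\eta=y^{2/3}$. If $\gamma_j$ has distance $d$ from the endpoints of $I$, its contribution to $\pi^{-1}\int_IR(t+\ii\eta)\,dt$ differs from $\mathbf 1_I(\gamma_j)$ by at most $C\min(1,\eta/d,\eta y/d^2)$. These errors add up to $O(\eta\log y)$. So $I$ contains $y+O(\Lambda y/L+y^{3/4})$ points. This gives~\eqref{R2} for $|i|,|j|\le2N$, and~\eqref{R1} follows with the help of~\eqref{qs}.

Finally, let $B=[-N,N]$ and $|l|\le3N/4$. As in~\eqref{outside}, and by H\"older's inequality and Lemma~\ref{lem:moments},
\begin{equation}\label{kappaB}
0\le\kappa_l^B-\kappa_l=\sum_{|j|>N}\E\frac{s_l}{x_{lj}\,x_{l+1,j}}\le C\sum_{|j|>N}\gamma_j^{-2}\le\frac{CR(\ii N)}N\le\frac CN .
\end{equation}
Together with~\eqref{nearfar} this proves~\eqref{R3} for the block.
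\end{proof}

\section{Coupling of Two Spectra at Finite Dimension}\label{sec:coupling}

Let $x$ and $x'$ be two $L$-regular ensembles, with $L$ large. Primed symbols refer to $x'$. Until Proposition~\ref{prop:coupling} both are assumed to be smooth. Sums over spacings run over $-N\le l<N$.

\subsection{The stationary coupling}

\begin{lemma}\label{lem:stat}
There is a coupling of $x$ and $x'$ such that
\begin{equation}\label{stat}
\E\Bigl[\sum_i(\partial_i+\partial_i')^2\Psi+b\cdot\nabla\Psi+b'\cdot\nabla'\Psi\Bigr]=0
\end{equation}
for every $C^2$ function $\Psi(x,x')$ with bounded first and second derivatives.
\end{lemma}

\begin{proof}
Let $p_\epsilon$ and $p'_\epsilon$ be the convolutions of the two densities with a Gaussian of variance $\epsilon$. By log-concavity, $b_\epsilon=\nabla\log p_\epsilon$ and $b'_\epsilon=\nabla\log p'_\epsilon$ are Lipschitz. Solve
\[
dX=b_\epsilon(X)\,dt+\sqrt2\,dW,\qquad dX'=b'_\epsilon(X')\,dt+\sqrt2\,dW
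\]
with the same Brownian motion, starting from the invariant laws $p_\epsilon$ and $p'_\epsilon$. Average the joint law over $0\le t\le1/\epsilon$. By It\^o's formula, this coupling satisfies~\eqref{stat} with drifts $b_\epsilon,b'_\epsilon$, up to an error $O(\epsilon)$.

Take a weak limit point as $\epsilon\to0$. For every bounded continuous field $\tilde b$,
\[
\int|b_\epsilon-\tilde b|\,p_\epsilon=\|\nabla p_\epsilon-\tilde bp_\epsilon\|_1\longrightarrow\int|b-\tilde b|\,p .
\]
The limit can be made arbitrarily small by the choice of $\tilde b$, and likewise for $b'$. So the identity passes to the limit.
\end{proof}

We fix this coupling and put
\begin{equation}
d_l=s_l-s_l',\qquad e_l=\E|d_l|,\qquad c_{ij}=\frac1{x_{ij}x'_{ij}} .
\end{equation}
The drift of $s_k$ is $b_{k+1}-b_k=\beta(D_k-U_k)$, where
\begin{equation}\label{Dk}
D_k(s)=F_{k+1}-F_k=\frac2{s_k}-\sum_{j\ne k,k+1}\frac{s_k}{x_{kj}\,x_{k+1,j}} .
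\end{equation}
The function $D_k$ increases with each spacing other than $s_k$; this is the monotonicity of~\cite{Tsai}. With $u=x-x'$ we have $F_i-F_i'=\sum_{j\ne i}c_{ij}(u_j-u_i)$. Expressing the right-hand side through the $d_l$ gives $D_k(s)-D_k(s')=\sum_la_{kl}d_l$, where
\begin{equation}\label{akl}
a_{kl}=\sum_{j>l}(c_{k+1,j}-c_{kj})>0\quad(l>k),\qquad
a_{kl}=\sum_{j\le l}(c_{kj}-c_{k+1,j})>0\quad(l<k).
\end{equation}
Let $\psi_k\ge0$ be weights on the spacings, extended by zero to $\Z$, and let $\xi_i=\psi_{i-1}-\psi_i$. Summation by parts gives
\begin{equation}\label{Ql}
Q_l:=-\sum_k\psi_ka_{kl}=\sum_{-N\le i\le l<j\le N}(\xi_j-\xi_i)\,c_{ij}.
\end{equation}
All terms below are integrable, because
\begin{equation}\label{cd}
c_{ij}|d_l|\le|1/s_l-1/s_l'|\qquad(i\le l<j).
\end{equation}

Apply~\eqref{stat} to $\Psi=\sum_k\psi_k\sqrt{d_k^2+\epsilon}$. The second order term vanishes. Letting $\epsilon\to0$, we get
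\[
\sum_{k,l}\psi_k\,\E[\sgn(d_k)\,a_{kl}d_l]=\sum_k\psi_k\,\E[\sgn(d_k)(U_k-U_k')]\ge-\sum_k\psi_k(\kappa_k+\kappa_k').
\]
Now $\sgn(d_k)d_l\le|d_l|-2|d_l|\mathbf 1_{\{d_kd_l<0\}}$, with equality for $l=k$. This gives the basic inequality
\begin{equation}\label{kato}
\sum_l\E\bigl[Q_l|d_l|\bigr]+2\sum_{k\ne l}\psi_k\,\E\bigl[a_{kl}|d_l|\,\mathbf 1_{\{d_kd_l<0\}}\bigr]\le\sum_k\psi_k(\kappa_k+\kappa_k').
\end{equation}

\subsection{Averages over many spacings}

\begin{lemma}\label{lem:average}
We have $\sum_le_l/(M+|l|)\le C\Lambda^2/L$.
\end{lemma}

\begin{proof}
Take $\psi_k=1$ on all spacings. Then $\xi$ is non-decreasing on $[-N,N]$, so $Q_l\ge0$. By~\eqref{moments} and~\eqref{R1}, $\sum_k\kappa_k=f_N-f_{-N}\le C\Lambda$. Hence the second sum in~\eqref{kato} is at most $C\Lambda$.

Let $I$ consist of $m=L^4$ consecutive spacings, and let $V_I$ be the part of that sum with $k,l\in I$. Put $X=\sum_Is_l$ and $X'=\sum_Is'_l$. Let $Y_+$ and $Y_-$ be the sums over $I$ of the positive and negative parts of $d_l$. Keeping only the term in~\eqref{akl} with $j$ nearest to $k$, we find for distinct $k,l\in I$ that
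\[
a_{kl}\ge\frac{s_k/X+s_k'/X'}{XX'}\ge\frac{|d_k|}{(X+X')^3}.
\]
Thus $\E[Y_+Y_-(X+X')^{-3}]\le V_I$, and the Cauchy--Schwarz inequality gives $\E\min(Y_+,Y_-)\le Cm^{3/2}V_I^{1/2}$. Since $\sum_I|d_l|=|X-X'|+2\min(Y_+,Y_-)$, we obtain from~\eqref{moments} and~\eqref{R2}
\[
\sum_{l\in I}e_l\le C\bigl(\Lambda m/L+m^{3/4}+m^{3/2}V_I^{1/2}\bigr).
\]
Sum this over $M/m$ adjacent sets $I$ and use $\sum V_I\le C\Lambda$. The average of $e_l$ over any $M$ consecutive spacings is at most $C(\Lambda/L+m^{-1/4}+m\sqrt{\Lambda/M})\le C\Lambda/L$. The lemma follows.
\end{proof}

\subsection{The effect of small spacings}

The coefficients $c_{ij}$ are singular when levels nearly collide, and $d_l$ could be concentrated on such events. The next lemma excludes this. We call a quantity \emph{negligible} if it is at most $N^Ce^{-c\Lambda^2}$. By Lemma~\ref{lem:moments} and H\"older's inequality, the expectation of $s_l+s'_l+1/s_l+1/s_l'$ over an event of negligible probability is negligible.

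\begin{lemma}\label{lem:small}
For $|k|\le2N/3$,
\begin{equation}
v_k:=\E\Bigl|\frac1{s_k}-\frac1{s_k'}\Bigr|\le C\ell^3\sum_l\frac{e_l}{1+|l-k|}+\frac{C\ell}L .
\end{equation}
\end{lemma}

\begin{proof}
Let $B=[k-3\ell+1,k+3\ell]$. Put $\sigma_i=1$ for $i>k$ and $\sigma_i=-1$ for $i\le k$, and define
\[
\Theta=\sum_{i\in B}\sigma_ix_i-\min_{\mu\in\R}\sum_{i\in B}\log\cosh(x_i-\mu).
\]
This is translation invariant, hence a function of the spacings in $B$. Let $\mu$ be the minimiser and $w_i=\cosh^{-2}(x_i-\mu)$. With sums over $B$,
\[
\zeta_i:=\partial_i\Theta=\sigma_i-\tanh(x_i-\mu),\qquad\partial_i\mu=\frac{w_i}{\sum w_j},\qquad\sum\partial_i^2\Theta=-\sum w_i+\frac{\sum w_i^2}{\sum w_i}.
\]
The first and second derivatives of $\Theta$ are bounded. The $\zeta_i$ have the signs $\sigma_i$ and add up to zero. Therefore $\partial\Theta/\partial s_l=\sum_{i>l}\zeta_i$ lies in $[0,6\ell]$.

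Let $s^+=\max(s,s')$ and $s^-=\min(s,s')$ componentwise, so that $s^\pm=(s+s'\pm|d|)/2$. Apply~\eqref{stat} to $\Theta(s^+)-\Theta(s^-)$, with $|d_l|$ replaced by $\sqrt{d_l^2+\epsilon}$, and let $\epsilon\to0$. The operator $\partial_i+\partial'_i$ leaves $d$ fixed and acts on $s^\pm$ as $\partial_i$ acts on $s$. In the limit, $s_l^\pm$ has the drift of whichever of $s_l,s'_l$ it equals, or the average of both drifts if $d_l=0$. By the monotonicity of~\eqref{Dk}, the drift of $s_l^+$ is at most $\beta D_l(s^+)$, and that of $s_l^-$ is at least $\beta(D_l(s^-)-U_l-U_l')$. Regard
\[
H=\frac1\beta\sum_{i\in B}\partial_i^2\Theta+\sum_{i\in B}\zeta_iF_i
\]
as a function of the spacings. Using~\eqref{R3}, we have shown that
\begin{equation}\label{fermi}
\E[H(s^-)-H(s^+)]\le6\ell\sum_{l\in B}(\kappa_l+\kappa_l')\le C\ell/L .
\end{equation}

Write $H=H_1+H_2+H_3+H_4$, where
\begin{gather*}
H_1=\sum_{\substack{i,j\in B\\ i\le k<j}}\frac2{x_{ij}},\qquad
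H_2=\frac1\beta\sum_{i\in B}\partial_i^2\Theta-\sum_{\substack{i,j\in B\\ i<j}}\frac{\tanh(x_j-\mu)-\tanh(x_i-\mu)}{x_{ij}},\\
H_3=\sum_{|i-k|\le2\ell}\ \sum_{j\notin B}\frac{\zeta_i}{x_i-x_j},\qquad
H_4=\sum_{i\in B,\ |i-k|>2\ell}\ \sum_{j\notin B}\frac{\zeta_i}{x_i-x_j}.
\end{gather*}
Each term of $H_1$ decreases with the spacings, so $\E[H_1(s^-)-H_1(s^+)]\ge2v_k$. The derivative of $x_i-\mu$ in any spacing is at most one in modulus, and that of $\log w_i$ is at most two. Thus $|\partial H_2/\partial s_l|\le C\ell^2$ inside $B$, and this derivative vanishes outside.

For $H_3$ and $H_4$ we need a lower bound on $s^-$. Let $c_2$ be a small constant. By~\eqref{product} and~\eqref{R1}, the probability that at least a quarter of $y$ given spacings of $x$ are below $c_2$ is at most $2^y(Cc_2^{\beta/2})^{y/4}\le e^{-y}$. The same holds for $x'$. Hence, outside an event of negligible probability,
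\begin{equation}\label{spread}
x_{ij}\ge c\,(j-i)\qquad\text{whenever }j-i\ge\ell,
\end{equation}
for every configuration on the segment from $s^-$ to $s^+$. At both ends of this segment $|H_3|+|H_4|\le CN^2\sum_l(1/s_l+1/s'_l)$, so the exceptional event contributes negligibly.

Assume~\eqref{spread}. All pairs in $H_3$ have $|i-j|\ge\ell$. So $|\partial H_3/\partial s_l|$ is at most $C\ell\Lambda$ inside $B$, and at most $C\ell/|l-k|$ outside. Next, $\mu\ge x_{k+\ell}$ is impossible: it would give $\zeta_{k+1}\ge1$ and $\sum_{i\le k}|\zeta_i|\le6\ell e^{-c\ell}<1$, contradicting $\sum\zeta_i=0$. Likewise $\mu>x_{k-\ell}$. Hence $|\zeta_i|\le2e^{-c\ell}$ for $|i-k|>2\ell$, and the expectations of $|H_4(s^\pm)|$ are negligible. Integrating the derivatives of $H_2+H_3$ along the segment and inserting the result into~\eqref{fermi} proves the lemma.
\end{proof}

\subsection{From the average to a single spacing}

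Put $r_l=r+|l|$ and $\Sigma=\sum_le_l/r_l$. We call $\psi\ge0$ \emph{admissible} if it is supported in $[-N/2,N/2]$ and
\begin{equation}\label{admissible}
\sum_l\psi_l\le CM,\qquad|\xi_i|\le C/r_i,\qquad|\xi_{i+1}-\xi_i|\le C/r_i^2 .
\end{equation}
For two copies of the infinite picket fence spectrum $\Z$, the coefficient~\eqref{Ql} would be
\begin{equation}\label{Q0}
Q_l^0=\sum_{i\le l<j}\frac{\xi_j-\xi_i}{(j-i)^2}=\sum_{y\ge1}\frac{2\psi_l-\psi_{l+y}-\psi_{l-y}}{y^2}.
\end{equation}

\begin{lemma}\label{lem:fence}
For admissible $\psi$ we have $\sum_l\E\bigl[|Q_l-Q_l^0|\,|d_l|\bigr]\le C\Lambda^{-4}(\Sigma+1/L)$.
\end{lemma}

\begin{proof}
We distinguish three kinds of pairs $i\le l<j$, and write $y=j-i$.

Pairs with an index outside $[-N,N]$ occur only in $Q_l^0$. By summation by parts, their sum is at most $C\psi_l/N+CM/N^2$ in modulus. Since $e_l\le C$, they contribute $O(M/N)$ in total.

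Consider next the pairs with $y\ge\ell$. By~\eqref{moments} and~\eqref{R2}, all of them satisfy $|y^2c_{ij}-1|\le C\Lambda^{-5}$, outside an event of negligible probability. That event contributes negligibly by~\eqref{cd}. Using $|\xi_j-\xi_i|\le Cy/r_l^2$ for $y\le r_l/2$, and $\sum_i|\xi_i|\le C\Lambda$ for larger $y$, we find
\[
\sum_{i\le l<j}\frac{|\xi_j-\xi_i|}{y^2}\le\frac{C\Lambda}{r_l}.
\]
So these pairs contribute at most $C\Lambda^{-4}\Sigma$, plus a negligible term.

Pairs with $y<\ell$ matter only for $|l|\le2N/3$. By~\eqref{cd} and Lemma~\ref{lem:small}, they contribute at most
\[
C\ell^3\sum_{|l|\le2N/3}\frac{v_l+e_l}{r_l^2}\le C\ell^6\sum_{k}e_k\sum_l\frac1{r_l^2(1+|l-k|)}+\frac{C\ell^4}{rL}\le\frac{C\ell^6\Lambda}r\,\Sigma+\frac{C\ell^4}{rL}.
\]
In the last step we split the inner sum at $|l-k|=r_k/2$. Since $r=\ell^7$, this is small enough.
\end{proof}

\begin{proposition}\label{prop:coupling}
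Any two $L$-regular ensembles can be coupled so that
\begin{equation}\label{Sigma}
\sum_l\frac{\E|s_l-s_l'|}{r+|l|}\le\frac{C\Lambda^3}L .
\end{equation}
Moreover, for every admissible $\psi$,
\begin{equation}\label{signed}
\Bigl|\sum_l\psi_l(\kappa_l-\kappa_l')+\sum_lQ_l^0\,(\E s_l-\E s_l')\Bigr|\le\frac C{\Lambda L}.
\end{equation}
\end{proposition}

\begin{proof}
Sufficiently close smooth approximations are $L$-regular with slightly worse constants. Both claims pass to the limit, the first along a weak limit point of the couplings. So we may assume smoothness. Let
\[
\phi(t)=\frac1{2\Lambda}\int_r^M\log\frac{t^2+M^2}{t^2+\rho^2}\ \frac{d\rho}\rho,\qquad\psi_l=\bigl(\phi(l)-\phi(N/2)\bigr)_+ .
\]
The function $\phi$ is even and decreases in $|t|$. It satisfies $\phi\le C\Lambda$, $\int\phi\le CM$ and $|\phi^{(a)}(t)|\le C(r+|t|)^{-a}$ for $a=1,2,3$. Since $N=M^2$, we also have $\phi(N/2)\le C/N$ and $|\phi'(N/2)|\le C/N^2$. Hence $\psi$ is admissible.

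Replacing $\psi$ by $\phi$ in~\eqref{Q0} costs $O(1/N)$. The summand, as a function of real $y>0$, then has total variation $O(\Lambda/r_l^2)$. To see this, use Taylor's formula for $y\le r_l/2$, and $\int|\phi'|\le C\Lambda$ for larger $y$. So the sum may be replaced by an integral at this cost. The function $h(t)=\frac12\log(t^2+\rho^2)$ has the harmonic extension $\log|z+\ii\rho|$, and Poisson's formula gives
\[
\int_0^\infty\frac{2h(t)-h(t+y)-h(t-y)}{y^2}\,dy=-\frac{\pi\rho}{t^2+\rho^2}.
\]
Therefore
\[
Q_l^0=\frac\pi\Lambda\int_r^M\Bigl(\frac\rho{l^2+\rho^2}-\frac M{l^2+M^2}\Bigr)\frac{d\rho}\rho+O\Bigl(\frac\Lambda{r_l^2}+\frac1N\Bigr)\ge\frac3{\Lambda r_l}-\frac C{M+|l|}.
\]
Applying~\eqref{R3} to the level sets of $\psi$ bounds the right-hand side of~\eqref{kato} by $C\Lambda/L$. With Lemmas~\ref{lem:average} and~\ref{lem:fence}, inequality~\eqref{kato} becomes
\[
\frac{3\Sigma}\Lambda\le\frac{C\Lambda^2}L+\frac{C\Sigma}{\Lambda^4}.
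\]
This proves~\eqref{Sigma}. Finally, $\kappa_k=\E D_k$ gives $\sum_k\psi_k(\kappa_k-\kappa_k')=-\sum_l\E[Q_ld_l]$ for every $\psi$. So~\eqref{signed} follows from Lemma~\ref{lem:fence} and~\eqref{Sigma}.
\end{proof}

\section{Asymptotic Analysis from the Edges to the Bulk}\label{sec:asymp}

\subsection{Convergence at every index}

We first derive a local criterion. In the setting of Section~\ref{sec:density}, and for $L$ large depending on $\beta$ and $q$,
\begin{equation}\label{criterion}
L^{80}\le K'\ \text{ and }\ \omega(L^{80})\le\frac1L\qquad\Longrightarrow\qquad\W_{0,q}\le\frac{C_q\Lambda^{143}}L .
\end{equation}
Indeed, the block $[-N,N]$ is $L$-regular by Proposition~\ref{prop:regular}. By Propositions~\ref{prop:log} and~\ref{prop:regular}, so is the central block $x'$ of every sufficiently large circular ensemble from the appendix. Then~\eqref{Sigma} gives $e_j\le C_q\Lambda^{143}/L$ for $0\le j<q$. Since $|\E s_0-\E s_0'|\le e_0$ and~\eqref{R1} holds, the same bound is true for $\E|s_j/\E s_0-s_j'/\E s_0'|$. Letting the size of the circular ensemble tend to infinity proves~\eqref{criterion}.

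\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Restrict the ensemble to the block $[k-K,k+K]$ and relabel its centre as $0$. Take $L=\lfloor c_3\log K\rfloor$ with a small constant $c_3$. Then $L^{80}\le\sqrt K$ for large $K$, and~\eqref{omegabound} gives $\omega(L^{80})\le1/L$. Now apply~\eqref{criterion}.
\end{proof}

To obtain~\eqref{L1}, consider a block $B$ of two levels. The function $s\mapsto\int g_B(x,x+s)\,dx$ is even and log-concave, so $s^{-\beta}\bar p_{k,n}(s)$ is non-increasing. The total variation of $\bar p_{k,n}$ is thus at most $2\beta\int s^{-1}\bar p_{k,n}(s)\,ds\le2(\beta+1)$. The limit $p_{\rm bulk}$ inherits this bound. Smoothing both densities on a scale $\epsilon$ shows that their $L^1$ distance is at most $C\epsilon+C\W_{k,1}/\epsilon$. Take $\epsilon=\W_{k,1}^{1/2}$.

\subsection{The number of exceptional spacings}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
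We may assume that $\delta$ is small. Put $L=\lceil\delta^{-2}\rceil$, $m=L^{80}$ and $K(k)=\min(k-1,n-k)$. By Theorem~\ref{thm:main}(a), all indices with $\log K(k)>L$ satisfy $\W_{k,q}\le\delta$. At most $Cm$ indices have $K(k)<100m$. The remaining ones are covered by $CL$ intervals $|k-k_0|\le K'$, where $K(k_0)\ge100m$, $K=\lfloor K(k_0)/2\rfloor$ and $K'=\lfloor K/10\rfloor$.

Fix such an interval and restrict the ensemble to $[k_0-2K,k_0+2K]$. Each $k$ in the interval can serve as the index $0$ of Section~\ref{sec:density}. Let $\omega_k(m)$ be the corresponding quantity~\eqref{omega}, and let $\Omega$ refer to $k_0$. By~\eqref{global} and the first bound in~\eqref{omegabound},
\[
\sum_{|k-k_0|\le K'}\omega_k(m)\le\frac{C\Omega}K\sum_{|k-k_0|\le K'}(f_{k+m}-f_{k-m})\le Cm .
\]
So $\omega_k(m)>1/L$ for at most $CmL$ of these indices. All others satisfy $\W_{k,q}\le\delta$ by~\eqref{criterion}. The total number of exceptions is at most $CmL^2\le C\delta^{-164}$.
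\end{proof}

\subsection{An ensemble with slow convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
On the index set $[-K,K]$ take $g\propto e^{-\beta\Phi}$ with
\begin{equation}\label{kink}
\Phi(x)=\varkappa\,\min_{\mu\in\R}\sum_i|x_i-\mu|+\varkappa^2\Bigl(\sum_ix_i\Bigr)^2 .
\end{equation}
This function is symmetric and convex, and $\varkappa>0$ only sets the unit of length. For ordered levels the minimum equals $\sum_i\sgn(i)x_i$. Integration by parts and $\sum f_i=0$ give $f_i=\varkappa\sgn(i)$. Take $L=\lfloor c_3\log K\rfloor$ as above, and choose the unit as in Proposition~\ref{prop:regular}.

We claim that $\varkappa\ge c/L$. For the whole spectrum $\max\Gamma=K\varkappa$, so $K/\Omega\asymp\varkappa$ by Lemma~\ref{lem:doubling}. In~\eqref{char} we have $P/R\le2\varkappa/\eta$. Integrating along the curve that starts at $\ii N^2$ gives
\[
\pi=R(\ii N^2)\le CK/\Omega+2\varkappa\log\Omega+C/N .
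\]
By~\eqref{qs} and~\eqref{R1}, $\log\Omega\le C\log K$, and the claim follows.

Now apply~\eqref{signed} to the block $[-N,N]$ and to the central block $x'$ of a large circular ensemble. Take $\psi_l=\chi(l/r)$, where $\chi\ge0$ is a fixed smooth function supported in $[-1,1]$ with $\chi(0)=1$. For the first block, $\kappa_0\ge\varkappa$ by~\eqref{kappaB}. The spacings of $x'$ are stationary, so $\E s_l'$ is constant, and
\[
\kappa_l'=\E\frac1{x'_{-N,l+1}}+\E\frac1{x'_{l,N}}\le\frac CN\qquad(|l|\le r).
\]
Thus $|\sum_lQ_l^0(\E s_l-\E s_l')|\ge c/L$. By~\eqref{Q0}, $|Q_l^0|\le Cr/r_l^2$ and $\sum_{l\in\Z}Q^0_l=0$. Hence
\[
\frac cL\le\sum_l|Q_l^0|\,|\E s_l-\E s_0|+\frac{Cr}N\le Cr\Lambda\max_l|\E s_{l+1}-\E s_l|+\frac{Cr}N .
\]
Since $\E S_1=1$, some $|l|\le N$ satisfies
\[
\W_{l,q}\ge\Bigl|\frac{\E s_{l+1}}{\E s_l}-1\Bigr|\ge\frac c{\Lambda^{141}L}.
\]
This level has at least $K/2$ levels on either side. Replacing $K$ by $2K$ finishes the proof.
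\end{proof}

\section{Application to the Chiral Ensembles}\label{sec:chiral}

The positive Dirac eigenvalues of the chiral Gaussian ensembles~\cite{Verbaarschot} have a joint density proportional to
\begin{equation}\label{chiral}
\prod_{i<j}(x_j^2-x_i^2)^\beta\prod_{j=1}^n\Bigl(x_j^{\beta(\nu+1)-1}e^{-x_j^2}\prod_{f=1}^{\Nf}(x_j^2+m_f^2)\Bigr),
\end{equation}
with $\nu\ge0$ and real masses $m_f$, counted with multiplicity. The case $\beta=2$ is the one of~\cite{AGK}.

\begin{corollary}
{\rm(a)} If $\Nf\le4(\beta(\nu+1)-1)$, then Theorems~\ref{thm:main}(a) and~\ref{thm:count} apply to the levels $x_j$. This includes the quenched ensembles, $\Nf=0$, for $\beta=1,2,4$ and all $\nu$.

{\rm(b)} If $\beta(\nu+1)\ge2$, they apply to the squares $x_j^2$, for every $\Nf$.

{\rm(c)} For $\beta=2$ and every $\Nf$, the bound~\eqref{upper} holds for the levels $x_j$ themselves, with $K_0$ independent of $n$, $\nu$, $\Nf$ and the masses.
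\end{corollary}

\begin{proof}
The factor $\prod_{i<j}(x_i+x_j)^\beta$ is symmetric and log-concave on the positive orthant. The second derivative of $\log(x^2+m_f^2)$ is at most $1/(4x^2)$. This gives (a). The one-body weight of $y_j=x_j^2$ is $y^{\beta(\nu+1)/2-1}e^{-y}\prod_f(y+m_f^2)$, which gives (b).

For (c) we show that the change of variables is almost linear near the $k$th level. Constants may now depend on $q$, and we may take $K=\min(k-1,n-k)$. The $y_j$ form a determinantal process with a projection kernel of rank $n$. So the number $\mathcal N(t)$ of $y_j\le t$ has variance at most $\min(\E\mathcal N(t),n-\E\mathcal N(t))$. Choose $t_\pm$ with $\E\mathcal N(t_\pm)=k\pm K^{2/3}$, and put $j=\lceil2K^{2/3}\rceil$. By Chebyshev's inequality,
\[
y_{k-j}\le t_-\le y_k\le t_+\le y_{k+j}
\]
with probability at least $1/2$. By~\eqref{qs}, it follows that $t_+-t_-\le2\E(y_{k+j}-y_{k-j})\le K^{-c}\,\E y_k$. A log-concave density is bounded by the inverse of its standard deviation~\cite{LV}. So the standard deviation of $y_k$ is at most $2K^{-c}\,\E y_k$.

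For $0\le i\le q$, the variables $Y_i=y_{k+i}/\E y_k$ therefore satisfy $\E|Y_i-1|\le K^{-c}$. By log-concavity, $\Pb(Y_i\le h)\le\Pb(Y_0\le h)\le2h$, see~\cite[Proposition 2.2]{Johnston}. Thus $\E Y_i^{-7/8}\le C$, and H\"older's inequality gives $\E|Y_i^{-1/2}-1|^{3/2}\le K^{-c}$. Finally,
\[
2\sqrt{\E y_k}\ s_{k+i}=(y_{k+i+1}-y_{k+i})\,\frac2{\sqrt{Y_i}+\sqrt{Y_{i+1}}}.
\]
By H\"older's inequality and the third moment bound of Lemma~\ref{lem:moments}, the normalised spacings of $x$ and of $y$ differ by $O(K^{-c})$ in mean. The proof of Theorem~\ref{thm:main}(a) gives the exponent $143<A$ for $y$, so this error is absorbed in~\eqref{upper}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In a log-concave $\beta$-ensemble, a spacing is close to the bulk law as soon as many levels lie on both sides of it. Neither the type of the edges nor the matrix size enters the bound. This proves an asymptotic form of the insensitivity to parameters found in~\cite{AGK}, and extends it to the quenched orthogonal and symplectic ensembles. The logarithmic rate has a simple origin. A kink in the potential raises the level density by a comparable amount on each of $\log K$ scales, so its strength is $O(1/\log K)$ in units of the local density. The ensemble~\eqref{kink} attains this bound.

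Our estimates concern the worst case over a large class, and their constants are far too large to explain the one percent agreement at $k=1$. They also do not address the rate $k^{-2}$ suggested in~\cite{AGK} for the hard edge of the $\chi$GUE. Within the log-concave class, we do not know whether the powers of $\log\log K$ can be removed, or whether the lower bound~\eqref{lower} also holds for $q=1$.

\appendix
\section{The Circular Ensemble and the Bulk Spacings}

Place the $n+1$ points of the circular $\beta$-ensemble on a circle of circumference $n+1$, and view them from a uniformly chosen point. The other points $0<x_1<\dots<x_n<n+1$ have a density proportional to
\begin{equation}
\prod_i\sin^\beta\frac{\pi x_i}{n+1}\ \prod_{i<j}\sin^\beta\frac{\pi x_{ij}}{n+1}.
\end{equation}
The function $\sin u$ is log-concave on $(0,\pi)$, and $\sin u/u$ is even and log-concave on $(-\pi,\pi)$. So this is an ensemble in the sense of~\eqref{jpdf}. By cyclic symmetry, its spacings are stationary with mean one.

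The periodically extended circular ensemble converges in law to a simple stationary point process of unit density, with infinitely many points in both directions~\cite{KS}. This is the $\mathrm{Sine}_\beta$ process of~\cite{VV1}, rescaled to unit density; see~\cite{VV2}. The law of its spacings is defined by the Palm formula
\begin{equation}\label{palm}
\E\,h(S_0,\dots,S_{q-1})=\E\sum_iw(x_i)\,h(s_i,\dots,s_{i+q-1}).
\end{equation}
Here $h$ is bounded and continuous, and $w\ge0$ is continuous with compact support and integral one. The same formula holds for the circular ensemble. The sums $\sum_iw(x_i)$ converge in law and have the same mean as their limit, so they are uniformly integrable. Hence the right-hand side of~\eqref{palm} converges. Thus $q$ consecutive spacings of the circular ensemble converge in law to $(S_0,\dots,S_{q-1})$, and $\E S_j=1$ by Lemma~\ref{lem:moments}.

\end{document}
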